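\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ph}{\mathbb{S}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\NN}{\mathscr{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\re}{Re}

\title[Couplings that guarantee Nash equilibria]{Deterministic ergodic $N$-player games: the couplings that guarantee open-loop Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

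\begin{document}

\begin{abstract}
We consider deterministic $N$-player games on $\T^d$ with ergodic cost, played in pure open-loop strategies, where a deviation is compared with the equilibrium over the same time horizons. Among all couplings (continuous if $d\geq2$, of class $C^4$ if $d=1$) we characterize those for which a Nash equilibrium exists whatever the Tonelli Lagrangians of the individual players. The players must split into ordered groups, each of which plays a weighted potential game driven by the preceding groups. For any other coupling there are smooth Lagrangians, depending on the player, with no $\varepsilon$-equilibrium for small $\varepsilon$ and no equilibrium on long finite horizons. We then turn to identical players with Lagrangian $|v|^2/2$ and a smooth, strictly monotone convolution coupling. For an open and dense set of such couplings, the $N$-player game has no pure equilibrium for any large $N$, and the error of the best approximate equilibrium is exactly of order $1/N$.
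\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG) were proposed in \cite{LL} and \cite{HMC} as a description of the Nash equilibria of differential games with many players. Before passing to the limit in such equilibria one has to know that they exist, and in the absence of noise this is a real difficulty, because the cost of a player is not a convex function of her trajectory. One way around it is to randomize the strategies, as Fischer and Silva \cite{FS} do for finite horizons. Another is to impose convexity: open-loop equilibria of ergodic games in Euclidean space are constructed under displacement monotonicity in \cite{TZ} and \cite{CZ}. On a torus, where convex functions are constant, the second route is not available.

The deterministic ergodic game on the torus was studied by Mendico \cite{Me}. Player $i\in\{1,\dots,N\}$ chooses a curve $\gamma_i$ in $\T^d$ and pays the long-run average of
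\[
L^i(\gamma_i(t),\dot\gamma_i(t))+F^i(\gamma_1(t),\dots,\gamma_N(t)),
\]
where $L^i$ is a Tonelli Lagrangian and $F^i$ is continuous. In \cite{Me} pure equilibria are sought through smooth solutions of a system of Hamilton--Jacobi equations. Since such solutions need not exist, that paper passes to mixed equilibria, which are Mather measures, and relates them to the ergodic MFG system of \cite{Ca}. It leaves open the question of when pure equilibria exist. For one player they always do, by Mather's theory \cite{Ma}, and no assumption on the Lagrangian is needed beyond Tonelli's.

In this work we determine exactly how far this existence theorem extends to games. The answer, Theorem~\ref{thm:main}, is the following.

\medskip
{\it Let $F=(F^1,\dots,F^N)$ be continuous, and of class $C^4$ if $d=1$. The game has a pure Nash equilibrium for all Tonelli Lagrangians $L^1,\dots,L^N$ if and only if the players can be split into ordered groups so that each group has a weighted potential which does not involve the later groups.}
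\medskip

In other words, existence is guaranteed only when the game is a succession of ordinary action minimization problems. The same condition is necessary and sufficient for the existence, for all Lagrangians, of $\varepsilon$-equilibria for all $\varepsilon>0$, and of open-loop equilibria on all finite horizons. When it fails, the counterexamples are smooth and autonomous, and they survive uniformly small perturbations of the costs.

Sufficiency goes back to the idea of a potential game \cite{MS}, and our contribution is necessity. The closest results we know concern finite static games built from shared resources \cite{GMW,HK,HKM}. In particular, Gopalakrishnan, Marden and Wierman \cite{GMW} show that a cost sharing rule guarantees pure equilibria only if it is a generalized weighted Shapley value, which is also described by weights and an ordered partition of the players. Their counterexamples are obtained by designing resources and action sets. Here every player may choose any curve, and the Lagrangians do not depend on time, so that no schedule can be imposed on a player. We turn this last fact into the obstruction. Each player can shift her trajectory in time at no Lagrangian cost, and the resulting $N$ optimality conditions are in general incompatible. To exploit this we reduce the game to one between the phases of periodic Mather measures, in the spirit of the phase reduction of coupled oscillators \cite{Ku}.

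The Lagrangians in these counterexamples differ from player to player. Our second result, Theorem~\ref{thm:MF}, shows that pure equilibria are also absent from the most standard symmetric model. Take $L^i=|v|^2/2$ and a smooth convolution coupling $W*m$ which is strictly monotone in the sense of Lasry and Lions. If $W$ does not attain its maximum at the origin, which is the case for an open and dense set of such kernels, then for all large $N$ there is no pure equilibrium, and the least error of a pure approximate equilibrium is of order $1/N$. If $W$ does attain its maximum at the origin, this error decays faster than any power of $N$. So, for a generic kernel in this class, the solutions of the ergodic MFG system cannot be obtained as limits of exact pure equilibria.

All equilibria in this paper are open-loop, as in \cite[Section 3]{Me}: the other players keep their trajectories when one of them deviates. We make no claim about strategies which react to deviations, for which ergodic games can behave very differently \cite{CR}. Our definition agrees with that of \cite{Me} whenever the average costs converge along the equilibrium. Remark~\ref{rem:liminf} explains why some such requirement is needed.

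The paper is organized as follows. Section~\ref{sec:known} collects standard facts on Tonelli Lagrangians. In Section~\ref{sec:pure} we define equilibria, measure their absence by a single number, and prove sufficiency. Section~\ref{sec:phase} introduces phase games, which we use in Section~\ref{sec:main} to prove the characterization. Section~\ref{sec:MF} deals with many identical players, and Section~\ref{sec:future} lists some open questions. The Appendix contains an approximation argument.

\section{Known facts on Tonelli Lagrangians}
\label{sec:known}

We write $\T^d=\R^d/\Z^d$. All curves are absolutely continuous, with locally square integrable derivative. We use the class of Lagrangians of \cite[Section 3]{Me}, up to additive constants.

\begin{definition}[Tonelli Lagrangians]
In this paper $L\in C^2(\T^d\times\R^d)$ is called a Tonelli Lagrangian if, for some $C_0\geq1$ and $c\in\R$,
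\[
D^2_vL\geq C_0^{-1}{\rm Id},\qquad C_0^{-1}(1+|v|^2)\leq L(x,v)+c\leq C_0(1+|v|^2).
\]
\end{definition}

The action of a curve $\xi$ on a compact interval $I$ is $\int_IL(\xi,\dot\xi)\,dt$. In the next lemma, ($i$) is the direct method of the calculus of variations \cite{BGH,Fa}, ($ii$) follows by dominated convergence, and ($iii$) follows by using segments.

\begin{lemma}\label{lem:tonelli}
Let $L$ be a Tonelli Lagrangian.
\begin{itemize}
\item[($i$)] A sequence of curves on $I$ with bounded action has a subsequence converging uniformly to a curve, and the action is lower semicontinuous along it. Hence, for continuous $V$, the functional $\int_I(L(\xi,\dot\xi)+V(t,\xi))\,dt$ has a minimizer among the curves with a given initial point.
\item[($ii$)] If $e_n\to0$ in $C^1(I;\R^d)$, the action of $\xi+e_n$ converges to that of $\xi$.
\item[($iii$)] Any two points can be joined in unit time by a curve whose action is bounded by a constant depending only on $L$.
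\end{itemize}
\end{lemma}

A Mather measure of $L$ is a probability measure which minimizes $\int L\,d\mu$ among those invariant under the Euler--Lagrange flow. Such measures always exist \cite{Ma}. If $L\geq0$ vanishes exactly along a periodic curve $(\Gamma,\dot\Gamma)$, the only Mather measure is the time average along this curve.

\section{$N$-player games in pure strategies}
\label{sec:pure}

Fix $N\geq2$, Tonelli Lagrangians $L=(L^1,\dots,L^N)$ and a coupling $F=(F^1,\dots,F^N)$, where each $F^i:\T^{dN}\to\R$ is continuous. A \emph{profile} is an $N$-tuple of curves $\gamma=(\gamma_1,\dots,\gamma_N)$, and $(\xi,\gamma_{-i})$ is the profile in which $\xi$ replaces $\gamma_i$. We set
\[
A^i_I(\gamma)=\int_I\big(L^i(\gamma_i,\dot\gamma_i)+F^i(\gamma)\big)\,dt,\qquad A^i_T=A^i_{[0,T]}.
\]

\begin{definition}[Nash equilibria in pure strategies]\label{def:nash}
Let $\varepsilon\geq0$. A profile $\gamma$ on $[0,\infty)$ is an $\varepsilon$-equilibrium if
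\[
\limsup_{T\to\infty}\frac1T\Big(A^i_T(\gamma)-A^i_T(\xi,\gamma_{-i})\Big)\leq\varepsilon
\]
for every $i$ and every curve $\xi$ with $\xi(0)=\gamma_i(0)$. For $\varepsilon=0$ we call it a Nash equilibrium. A profile on $[0,T]$ is a Nash equilibrium with horizon $T$ if $A^i_T(\gamma)\leq A^i_T(\xi,\gamma_{-i})$ for all such $i$ and $\xi$.
\end{definition}

We shall use two notions of regret. The first is
\[
R^i_T(\gamma)=A^i_T(\gamma)-\inf_\xi A^i_T(\xi,\gamma_{-i}),
\]
where both endpoints of $\xi$ are free. The second, $r^i_I(\gamma)$, is defined in the same way on an interval $I$, with $\xi$ required to agree with $\gamma_i$ at the endpoints of $I$. Deviations on intervals with disjoint interiors can be carried out together. So, for such intervals $I_1,\dots,I_n\subset[0,T]$,
\begin{equation}\label{eq:superadd}
\sum_{k=1}^n r^i_{I_k}(\gamma)\leq R^i_T(\gamma).
\end{equation}

\begin{definition}[Nash gap]
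The Nash gap of the game is
\[
\delta(L,F)=\liminf_{T\to\infty}\frac1T\inf_\gamma\max_iR^i_T(\gamma).
\]
\end{definition}

If the running costs are changed by at most $\eta$ in the uniform norm, the gap changes by at most $2\eta$.

\begin{proposition}\label{prop:gap}
The following alternative holds.
\begin{itemize}
\item[($i$)] If $\delta(L,F)>0$, there is no $\varepsilon$-equilibrium with $\varepsilon<\delta(L,F)$, and for large $T$ there is no Nash equilibrium with horizon $T$, whatever the initial state.
\item[($ii$)] If $\delta(L,F)=0$, then from every initial state there is a Nash equilibrium $\gamma$ such that $A^i_T(\gamma)/T$ converges and $R^i_T(\gamma)$ stays bounded as $T\to\infty$, for every $i$.
\end{itemize}
\end{proposition}

\begin{proof}
Adding constants, we may assume $L^i,F^i\geq0$. By Lemma~\ref{lem:tonelli}, each player can join any two points in unit time at cost at most $C_1$, whatever the others do.

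($i$) An equilibrium with horizon $T\geq1$ satisfies $R^i_T\leq C_1$, since any $\xi$ can be modified on $[0,1]$ so as to start from $\gamma_i(0)$. This is impossible for large $T$.

Now let $\gamma$ be a profile on $[0,\infty)$. For some $i$ we have $\limsup_TR^i_T(\gamma)/T\geq\delta(L,F)$. We choose times $0=T_0<T_1<\dots$ along which this upper limit is attained, and we define $\xi$ inductively, starting from $\xi(0)=\gamma_i(0)$. Let $\eta_k$ minimize $A^i_{T_k}(\cdot,\gamma_{-i})$ up to an error $1$. Extend $\xi$ beyond $T_{k-1}$ by joining $\eta_k$ in unit time and following it until time $T_k$. Then
\[
A^i_{T_k}(\xi,\gamma_{-i})\leq A^i_{T_{k-1}}(\xi,\gamma_{-i})+C_1+A^i_{T_k}(\eta_k,\gamma_{-i}).
\]
If $T_k$ is chosen large enough at each step, the first term on the right is $o(T_k)$. The upper limit in Definition~\ref{def:nash} is then at least $\delta(L,F)$.

($ii$) Let $\NN$ be the set of profiles on $\R$ with $r^i_I=0$ for all $i$ and all compact intervals $I$. We claim that if $\gamma^n$ is a profile on $[-n,n]$ and $r^i_{[-n,n]}(\gamma^n)\to0$ for all $i$, then a subsequence converges locally uniformly to an element of $\NN$. Indeed, the cost of each player on each unit interval is at most $C_1+o(1)$, which gives a subsequential limit $\gamma$. A competitor $\xi$ for $\gamma_i$ on $I$ becomes a competitor for $\gamma^n_i$ after adding an affine function which tends to $0$. Parts ($i$) and ($ii$) of Lemma~\ref{lem:tonelli} then give $A^i_I(\gamma)\leq A^i_I(\xi,\gamma_{-i})$.

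In particular $\NN$ is compact. It is also nonempty. Given $n$, take $T\geq2n$ and a profile with $\max_iR^i_T\leq T/n^2$. By \eqref{eq:superadd} there is an interval $I$ of length $2n$ with $\sum_ir^i_I\leq4N/n$. We translate it to $[-n,n]$ and apply the claim.

The time-one shift is a homeomorphism of $\NN$, so it has an invariant probability measure. The functions $A^i_{[0,1]}$ are bounded and lower semicontinuous on $\NN$. By Birkhoff's theorem there is $\gamma\in\NN$ for which all the averages $A^i_T(\gamma)/T$ converge. Correcting a free competitor at both ends, we get $R^i_T(\gamma)\leq2C_1$ for $T\geq2$. Finally, we modify $\gamma$ on $[0,1]$ so that it starts from the prescribed state. This changes $A^i_T$ and $R^i_T$ by bounded amounts.
\end{proof}

\begin{remark}\label{rem:liminf}
In \cite{Me} the payoff is $J^i=\liminf_TA^i_T/T$. If the averages $A^i_T(\gamma)/T$ converge, then $\gamma$ is a Nash equilibrium for the payoffs $J^i$ if and only if it is one in the sense of Definition~\ref{def:nash}. Without convergence, equilibria for $J^i$ always exist, for a reason unrelated to best responses. Every profile satisfies $J^i\geq\lambda_i:=\liminf_TT^{-1}\inf_\gamma A^i_T(\gamma)$. Gluing, as above, profiles in which everybody serves player $1$, then player $2$, and so on cyclically, we obtain $J^i=\lambda_i$ for all $i$ at once. Equilibria produced by such a rotation of roles appear in \cite[Examples 5.3 and 6.3]{TZ}. Definition~\ref{def:nash} avoids this effect by comparing costs over the same horizon.
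\end{remark}

\begin{definition}[Triangular potentials]\label{def:tri}
The coupling $F$ has a triangular potential if there are a partition $B_1,\dots,B_p$ of the players, weights $w_i>0$ and continuous functions $P_1,\dots,P_p$ on $\T^{dN}$ such that, for every $k$,
\begin{itemize}
\item[($i$)] $P_k$ depends only on the positions of the players in $B_1\cup\dots\cup B_k$;
\item[($ii$)] $w_iF^i-P_k$ does not depend on $x_i$, for each $i\in B_k$.
\end{itemize}
\end{definition}

For $p=1$ this is a weighted potential in the sense of \cite{MS}. If moreover all weights are equal to $1$, it is an exact potential.

\begin{proposition}\label{prop:suff}
If $F$ has a triangular potential, then a Nash equilibrium with horizon $T$ exists for all $L$, all $T$ and all initial states.
\end{proposition}

\begin{proof}
For $k=1,\dots,p$ in turn, let $(\gamma_i)_{i\in B_k}$ minimize
\[
\int_0^T\Big(\sum_{i\in B_k}w_iL^i(\gamma_i,\dot\gamma_i)+P_k(\gamma)\Big)\,dt
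\]
with the given initial points, the curves of the earlier groups being already chosen. A deviation of player $i\in B_k$ changes this integral and $w_iA^i_T$ by the same amount.
\end{proof}

\section{From Mather theory to phase games}
\label{sec:phase}

\subsection{Heuristic motivation}
Suppose that each $L^i$ has a periodic Mather measure, that the periods are commensurable, and that leaving the periodic orbit is very expensive. Then player $i$ can only choose her phase $s_i$ along the orbit, and her cost $G^i(s)$ depends only on the differences of the phases. The equilibrium conditions $\partial_{s_i}G^i=0$ are $N$ equations in $N-1$ unknowns. A weighted potential makes one of them redundant, since it gives $\sum_iw_i\partial_{s_i}G^i=0$. Without it one expects no solution.

This count is not a proof, because the phases may also move slowly in time. We control such motions by making each player much lighter than the next one, so that she can follow the later players almost for free.

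\subsection{Phase games and balancing measures}
Until the statement of Theorem~\ref{thm:main} we assume that $F$ is of class $C^4$ if $d=1$, and that
\begin{itemize}
\item[{\bf (E)}] $\delta(L,F)=0$ for all smooth Tonelli Lagrangians $L^1,\dots,L^N$ which are polynomials of degree two in the velocity.
\end{itemize}
This assumption does not depend on how the players are numbered, so its consequences hold for every numbering.

Let $\Ph=\R/2\pi\Z$. We write $\av{\cdot}$ for the average over time, taken over a period or over the interval under consideration. For real or complex measures $\mu_j$ on $\T^d$ we set
\[
F^i[\mu_1,\dots,\mu_N]=\int F^i\,d(\mu_1\otimes\dots\otimes\mu_N).
\]

Take pairwise coprime positive integers $M_1,\dots,M_N$ and smooth diffeomorphisms $h_1,\dots,h_N$ of $\T^d=\T\times\T^{d-1}$. They define loops $\Gamma_j(t)=h_j(t/2\pi M_j,0)$ of period $2\pi M_j$. The corresponding \emph{phase game} is $G=(G^1,\dots,G^N)$, where
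\[
G^i(s)=\av{F^i(\Gamma_1(t+s_1),\dots,\Gamma_N(t+s_N))}.
\]
By the Chinese remainder theorem,
\begin{equation}\label{eq:CRT}
G^i(s)=\av{F^i[\mu_1(t+s_1),\dots,\mu_N(t+s_N)]},\qquad
\mu_j(t)=\frac1{M_j}\sum_{l=1}^{M_j}\delta_{\Gamma_j(t+2\pi l)}.
\end{equation}
Each $\mu_j$ has period $2\pi$, so $G^i$ is a continuous function on $\Ph^N$.

\begin{definition}[Balanced games]
An $N$-tuple $G$ of continuous functions on $\Ph^N$ is balanced if there is a probability measure $\nu$ on $\Ph^N$ such that
\begin{equation}\label{eq:balance}
\int G^i(s)\,\nu(ds)\leq\int G^i(\psi(s),s_{-i})\,\nu(ds)
\end{equation}
for every $i$ and every $\psi$ of one of the following two types.
\begin{itemize}
\item[{\bf (S)}] Shifts: $\psi(s)=s_i+\tau$ with $\tau\in\R$.
\item[{\bf (T)}] Tracking of later players, for $i<N$: $\psi(s)=s_{i+1}+g(s_{i+1},\dots,s_N)$, where $g:\Ph^{N-i}\to\R$ is smooth and does not change when the same angle is added to all its arguments.
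\end{itemize}
\end{definition}

Being balanced is preserved by adding constants and by multiplying by positive numbers. It is also preserved by uniform limits, since the probability measures on $\Ph^N$ form a weakly compact set.

\begin{lemma}\label{lem:heavy}
Every phase game is balanced.
\end{lemma}

\begin{proof}
For player $i$ we use the coordinates $(\theta,y)$ given by $x=h_i(\theta/2\pi M_i,y)$, and we consider the Tonelli Lagrangians
\[
L^i_n=n^i\Big((\dot\theta-1)^2+|\dot y|^2+\sum_{l=1}^{d-1}\sin^2\pi y_l\Big),\qquad n\geq1.
\]
They are nonnegative and vanish exactly along $(\Gamma_i,\dot\Gamma_i)$. By {\bf (E)} there are $T_n\geq n$ and a profile $\gamma^n$ on $[0,T_n]$ with $R^i_{T_n}(\gamma^n)\leq T_n/n$ for all $i$. Let $(\theta^n_i,y^n_i)$ be the coordinates of $\gamma^n_i$, with $\theta^n_i$ lifted to $\R$. Comparing $\gamma^n_i$ with $\Gamma_i$, we see that the average of $L^i_n$ along $\gamma^n_i$ is at most $2\|F^i\|_\infty+1$. Therefore
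\begin{equation}\label{eq:speed}
\av{(\dot\theta^n_i-1)^2}\leq Cn^{-i},\qquad \av{{\rm dist}(y^n_i,0)^2}\to0.
\end{equation}

Let $M=M_1\cdots M_N$ and $X=(\R/2\pi M\Z)^N$. Along a subsequence, the occupation measures of $\theta^n=(\theta^n_1,\dots,\theta^n_N)$ on $X$ converge to a probability measure $\widetilde\nu$. For $f\in C^1(X)$,
\[
\av{\sum_j\partial_jf(\theta^n)}=\frac{f(\theta^n(T_n))-f(\theta^n(0))}{T_n}-\av{\sum_j\partial_jf(\theta^n)(\dot\theta^n_j-1)}\to0.
\]
So $\widetilde\nu$ is invariant under the diagonal flow $\theta\mapsto\theta+(t,\dots,t)$. Let $\nu$ be its projection on $\Ph^N$.

Fix $i$ and $\psi$. If $\psi$ is of type {\bf (S)}, let $\xi^n$ have coordinates $(\theta^n_i+\tau,y^n_i)$. Its action for $L^i_n$ equals that of $\gamma^n_i$. If $\psi$ is of type {\bf (T)}, let $\xi^n=\Gamma_i(\psi(\theta^n))$. Since $\sum_j\partial_jg=0$, we have
\[
\frac d{dt}\psi(\theta^n)-1=(\dot\theta^n_{i+1}-1)+\sum_{j>i}\partial_jg\,(\dot\theta^n_j-1).
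\]
By \eqref{eq:speed} the average of $L^i_n$ along $\xi^n$ is then $O(1/n)$, while along $\gamma^n_i$ it is nonnegative. In both cases the bound on the regret gives
\[
\av{F^i(\gamma^n)}\leq\av{F^i(\xi^n,\gamma^n_{-i})}+o(1).
\]
Put $\Phi^i(\theta)=F^i(\Gamma_1(\theta_1),\dots,\Gamma_N(\theta_N))$. Letting $n\to\infty$ and using \eqref{eq:speed}, we find
\[
\int\Phi^i(\theta)\,\widetilde\nu(d\theta)\leq\int\Phi^i(\psi(\theta),\theta_{-i})\,\widetilde\nu(d\theta).
\]
The map $\theta\mapsto(\psi(\theta),\theta_{-i})$ commutes with the diagonal flow, and $G^i$ is the average of $\Phi^i$ along this flow. By the invariance of $\widetilde\nu$ we may replace $\Phi^i$ by $G^i$ on both sides, which gives \eqref{eq:balance}.
\end{proof}

We now need a large supply of phase games. Let $\DD$ be the set of smooth positive probability densities on $\T^d$, and $\ZZ$ the space of smooth real functions with zero integral. We identify functions with measures. A \emph{signal} is a finite sum of terms $f(t)\sigma$, where $\sigma\in\ZZ$ and $f$ is a real trigonometric polynomial on $\Ph$ with zero mean. Given $\zeta=(\zeta_j)\in\DD^N$ and signals $\alpha_j,\beta_j$, set
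\[
m^\rho_j(t)=\zeta_j+\rho\,\alpha_j(t)+\rho^2\beta_j(t),\qquad
G^i_\rho(s)=\av{F^i[m^\rho_1(t+s_1),\dots,m^\rho_N(t+s_N)]}.
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:loops}
There is a constant $C$ such that, for all small $\rho>0$, some phase game $G$ satisfies $\|G^i-G^i_\rho\|_\infty\leq C\rho^4$ for all $i$.
\end{lemma}

We denote by $F^i_{jk}[\sigma,\sigma']$ the number obtained from $F^i[\zeta_1,\dots,\zeta_N]$ by putting $\sigma$ in place of $\zeta_j$ and $\sigma'$ in place of $\zeta_k$. We define $F^i_{jkl}$ in the same way, and we leave the dependence on $\zeta$ implicit. Let
\begin{align*}
Q^i(s)={}&\sum_{j<k}\av{F^i_{jk}[\alpha_j(t+s_j),\alpha_k(t+s_k)]},\\
\widetilde Q^i(s)={}&\sum_{j\neq k}\av{F^i_{jk}[\alpha_j(t+s_j),\beta_k(t+s_k)]}\\
&+\sum_{j<k<l}\av{F^i_{jkl}[\alpha_j(t+s_j),\alpha_k(t+s_k),\alpha_l(t+s_l)]}.
\end{align*}

\begin{proposition}\label{prop:test}
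For all $\zeta$ and all signals, $Q$ is balanced. If $Q=0$, then $\widetilde Q$ is balanced.
\end{proposition}

\begin{proof}
Signals have zero mean in time, so multilinearity gives
\[
G^i_\rho=F^i[\zeta]+\rho^2Q^i+\rho^3\widetilde Q^i+O(\rho^4).
\]
The phase games of Lemma~\ref{lem:loops} have the same expansion, and they are balanced by Lemma~\ref{lem:heavy}. We subtract the constants, divide by $\rho^2$ or by $\rho^3$, and let $\rho\to0$.
\end{proof}

\section{Couplings that guarantee Nash equilibria}
\label{sec:main}

We apply Proposition~\ref{prop:test} three times. The first two applications show that the interaction of two players enters their costs in a fixed nonnegative ratio. The third shows that these ratios are consistent around cycles. Signals which are not specified are zero.

\begin{lemma}\label{lem:pair}
Let $\zeta\in\DD^N$ and $\sigma_1,\sigma_2\in\ZZ+\ii\ZZ$, and put $A=F^1_{12}[\sigma_1,\sigma_2]$ and $B=F^2_{12}[\sigma_1,\sigma_2]$. If $A\neq0$, then $B/A$ is real and nonnegative.
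\end{lemma}

\begin{proof}
Take $\alpha_1(t)=\re(e^{\ii t}\sigma_1)$ and $\alpha_2(t)=\re(e^{-\ii t}\sigma_2)$. With $u=s_1-s_2$ we get $Q^1=\frac12\re(Ae^{\ii u})$ and $Q^2=\frac12\re(Be^{\ii u})$. Let $\nu$ balance $Q$, and let $u_0$ satisfy $Ae^{\ii u_0}=-|A|$. The deviation $\psi=s_2+u_0$ of player $1$ shows that $u=u_0$ $\nu$-almost everywhere. The shifts of player $2$ then give $Be^{\ii u_0}=-|B|$.
\end{proof}

The next lemma says that a third player cannot alter this ratio.

\begin{lemma}\label{lem:third}
Let $N\geq3$, $\zeta\in\DD^N$ and $\sigma_1,\sigma_2,\sigma_3\in\ZZ$. Let $A,B$ be as above, and put $A'=F^1_{123}[\sigma_1,\sigma_2,\sigma_3]$ and $B'=F^2_{123}[\sigma_1,\sigma_2,\sigma_3]$. Then $AB'=A'B$.
\end{lemma}

\begin{proof}
Suppose that $AB'\neq A'B$. Exchanging players $1$ and $2$ if necessary, we may assume $A'\neq0$. Replacing $\zeta_3$ by $\zeta_3+z\sigma_3$, with $z$ small, turns $(A,B)$ into $(A+zA',B+zB')$, so we may also assume $A\neq0$. Thus $b=B/A$ and $b'=B'/A'$ are different.

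{\it Step 1: two auxiliary functions.} For $u,\varphi\in\Ph$ let
\[
V(u)=-\cos3u,\qquad Z(u,\varphi)=\cos(\varphi+u)+\frac{\sin3u}3\big(\cos(\varphi+u)+\sin(\varphi+u)\big).
\]
Let $\Sigma_\varepsilon$ be the closed set of pairs $(u,\varphi)$ such that $u$ minimizes $V+\varepsilon Z(\cdot,\varphi)$. We claim that, for small $\varepsilon>0$,
\begin{equation}\label{eq:sign}
V'(u)>0\quad\text{for all }(u,\varphi)\in\Sigma_\varepsilon.
\end{equation}
At the three minimum points of $V$, namely $u\in\frac{2\pi}3\Z$, we have $Z=\partial_uZ=\cos(\varphi+u)$, and at one of them this value is at most $-1/2$. Let $\varepsilon_n\to0$, and let $(u_n,\varphi_n)\in\Sigma_{\varepsilon_n}$ converge to $(u,\varphi)$. Then $u$ minimizes $V$. Comparing $u_n$ with the three minimum points of $V$ gives $Z(u_n,\varphi_n)\leq-1/2$. Hence $\partial_uZ(u,\varphi)=Z(u,\varphi)\leq-1/2$, and $V'(u_n)=-\varepsilon_n\partial_uZ(u_n,\varphi_n)>0$ for large $n$. The claim follows by compactness, and we fix such an $\varepsilon$.

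{\it Step 2: the signals.} We can write $Z(u,\varphi)=\re\sum_kc_ke^{\ii(ku+\varphi)}$, where $k$ ranges over $\{-2,1,4\}$. For an integer $q\geq9$ let
\[
f_1(t)=2\sum_{k=1}^4\cos kt,\qquad f_2(t)=\re\sum_kc_ke^{\ii(q-k)t},\qquad f_3(t)=2\cos qt.
\]
No two of these functions share a frequency, and neither do $V$ and $f_3$. With $u=s_1-s_2$ and $\varphi=q(s_2-s_3)$,
\[
\av{f_1(t+s_1)V(t+s_2)}=V(u),\qquad \av{f_1(t+s_1)f_2(t+s_2)f_3(t+s_3)}=Z(u,\varphi).
\]
Choose $\alpha_1=f_1\sigma_1$, $\alpha_2=(\varepsilon/A')f_2\sigma_2$, $\alpha_3=f_3\sigma_3$ and $\beta_2=(1/A)V\sigma_2$. Then $Q=0$ and
\[
\widetilde Q^1=V(u)+\varepsilon Z(u,\varphi),\qquad \widetilde Q^2=bV(u)+b'\varepsilon Z(u,\varphi)=:U(u,\varphi).
\]

{\it Step 3: conclusion.} Let $\kappa_q$ be the law of $(u,\varphi)$ under a measure which balances $\widetilde Q$. For every smooth $g:\Ph\to\R$, the deviation $\psi=s_2+g(q(s_2-s_3))$ of player $1$ replaces $u$ by $g(\varphi)$. We let $g$ approach a Borel selection of the minimum points of $V+\varepsilon Z(\cdot,\varphi)$, almost everywhere for the law of $\varphi$. It follows that $\kappa_q(\Sigma_\varepsilon)=1$.

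A shift of player $2$ by $\tau\in\frac{2\pi}q\Z$ leaves $\varphi$ unchanged, so for such $\tau$
\[
\int U(u,\varphi)\,d\kappa_q\leq\int U(u-\tau,\varphi)\,d\kappa_q.
\]
Let $\kappa$ be a weak limit point of $\kappa_q$ as $q\to\infty$. It is concentrated on $\Sigma_\varepsilon$ and satisfies this inequality for all real $\tau$. Since $\varepsilon\partial_uZ=-V'$ on $\Sigma_\varepsilon$, we obtain
\[
0=\int\partial_uU\,d\kappa=(b-b')\int V'(u)\,d\kappa,
\]
which contradicts \eqref{eq:sign}.
\end{proof}

For $i\neq j$ put $S_{ij}=F^i_{ij}+F^j_{ij}$. We regard it as a function of two elements of $\ZZ$ and of $\zeta$.

\begin{proposition}\label{prop:ratio}
There are constants $a_{ij}\in[0,1]$, for $i\neq j$, such that
\[
F^i_{ij}=a_{ij}S_{ij}\quad\text{and}\quad F^j_{ij}=a_{ji}S_{ij}
\]
identically. Here $a_{ij}+a_{ji}=1$ if $S_{ij}\not\equiv0$, and $a_{ij}=a_{ji}=0$ otherwise.
\end{proposition}

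\begin{proof}
Let $(i,j)=(1,2)$. By Lemma~\ref{lem:pair}, $A+B=0$ only if $A=B=0$. So it is enough to prove that $a=A/(A+B)$ is constant on the set of points $(\sigma_1,\sigma_2,\zeta)\in\ZZ^2\times\DD^N$ where $A+B\neq0$.

By the same lemma, $a$ takes values in $[0,1]$ even for complex $\sigma_1,\sigma_2$. Thus $z\mapsto a(\sigma_1+z\sigma,\sigma_2,\zeta)$ is holomorphic and real near $z=0$, hence constant. The same holds for $\sigma_2$. The function $a$ does not involve $\zeta_1$ or $\zeta_2$. Its derivative with respect to $\zeta_3$ in the direction $\sigma_3$ is $(A'B-AB')/(A+B)^2$, which vanishes by Lemma~\ref{lem:third}, and likewise for $\zeta_4,\dots,\zeta_N$. So, on the segment between any two points of its domain, $a$ is a rational function of one variable with zero derivative. It is therefore constant.
\end{proof}

The identity in the next lemma has the form of Kolmogorov's criterion for the reversibility of a Markov chain \cite{Ke}.

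\begin{lemma}\label{lem:cycle}
For $n\geq3$ distinct players $i_1,\dots,i_n$, with $i_{n+1}=i_1$, we have
\[
\prod_{k=1}^na_{i_ki_{k+1}}=\prod_{k=1}^na_{i_{k+1}i_k}.
\]
\end{lemma}

\begin{proof}
Call these players $1,\dots,n$ and read indices modulo $n$. Suppose that the two products differ. Reversing the numbering if necessary, we may assume $\prod_ia_{i,i+1}>\prod_ia_{i+1,i}$. Then every $a_{i,i+1}$ is positive, and no $S_{i,i+1}$ vanishes identically. Finitely many nonzero polynomials on a simplex have a common point where none of them vanishes. Hence there are a single $\zeta\in\DD^N$ and elements $\sigma_i^\pm\in\ZZ$ such that $S_{i,i+1}[\sigma_i^+,\sigma_{i+1}^-]=1$ for all $i$.

For small $\varepsilon>0$ define
\[
k_0=n!,\quad V_0(u)=\sin k_0u,\qquad k_i=i,\quad V_i(u)=-\varepsilon^{-i}\cos k_iu\quad(1\leq i\leq n-1),
\]
and take the signals $\alpha_i(t)=V_i(t)\sigma_i^++2\cos(k_{i-1}t)\sigma_i^-$ for $i=1,\dots,n$. The frequency $k_i$ is used only by players $i$ and $i+1$. Thus, up to terms which do not depend on $s_i$,
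\[
Q^i(s)=a_{i,i+1}V_i(s_i-s_{i+1})+a_{i,i-1}V_{i-1}(s_{i-1}-s_i).
\]

Let $\nu$ balance $Q$. For $1\leq i\leq n-1$, the deviation $\psi=s_{i+1}$ of player $i$ gives
\[
a_{i,i+1}\int\big(1-\cos k_i(s_i-s_{i+1})\big)\,d\nu\leq2\varepsilon.
\]
So, as $\varepsilon\to0$, each of the angles $k_i(s_i-s_{i+1})\in\Ph$ with $1\leq i\leq n-1$ tends to $0$ in probability. Since every $k_i$ divides $k_0$, the same is true of $k_0(s_n-s_1)$. Setting $I_i=\int V_i'(s_i-s_{i+1})\,d\nu$, we conclude that $I_0>0$ for small $\varepsilon$.

On the other hand, differentiating the inequalities for the shifts at $\tau=0$ gives $a_{i,i+1}I_i=a_{i,i-1}I_{i-1}$ for $i=1,\dots,n$. Going once around the cycle we obtain $I_0\prod_ia_{i,i+1}=I_0\prod_ia_{i+1,i}$, a contradiction.
\end{proof}

We now drop the standing assumption {\bf (E)} and state the main result.

\begin{theorem}\label{thm:main}
Let $N\geq2$ and $d\geq1$. Let $F^1,\dots,F^N:\T^{dN}\to\R$ be continuous, and of class $C^4$ if $d=1$. The following are equivalent.
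\begin{itemize}
\item[($a$)] $F$ has a triangular potential.
\item[($b$)] For all Tonelli Lagrangians $L^1,\dots,L^N$, all $T>0$ and all initial states, there is a Nash equilibrium with horizon $T$.
\item[($c$)] For all Tonelli Lagrangians $L^1,\dots,L^N$ and all initial states, the ergodic game has a Nash equilibrium along which the average costs converge.
\item[($d$)] For all Tonelli Lagrangians $L^1,\dots,L^N$ and all $\varepsilon>0$, the ergodic game has an $\varepsilon$-equilibrium from some initial state.
\end{itemize}
If they fail, there are smooth Tonelli Lagrangians, polynomial of degree two in the velocity, with $\delta(L,F)>0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} gives ($a$)$\Rightarrow$($b$), and ($c$)$\Rightarrow$($d$) is trivial. Proposition~\ref{prop:gap} gives ($b$)$\Rightarrow$($c$) and ($d$)$\Rightarrow${\bf (E)}. It remains to show that {\bf (E)} implies ($a$), which also proves the last assertion.

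Draw an arrow from $i$ to $j$ when $a_{ij}>0$. Let $B_1,\dots,B_p$ be the strongly connected components of this directed graph, ordered so that no arrow leads from a component to a later one. Fix a component $B$. Each arrow inside $B$ lies on a simple directed cycle. Either this cycle has length two or Lemma~\ref{lem:cycle} applies, and in both cases the opposite arrow is also present. By the same lemma, the sum of $\log(a_{ij}/a_{ji})$ along any cycle of arrows in $B$ is zero. Hence there are weights $w_i>0$ such that $w_ia_{ij}=w_ja_{ji}$ for all distinct $i,j\in B$.

For a continuous $f$ on $\T^{dN}$ let $E_jf=\int f\,dx_j$ and $\Delta_jf=f-E_jf$. These operators commute, and $\Delta_jf=0$ means that $f$ does not depend on $x_j$. We have $(\Delta_i\Delta_jf)[\zeta]=f_{ij}[\zeta_i-1,\zeta_j-1]$, and products of elements of $\DD$ approximate every Dirac mass. So $f_{ij}\equiv0$ implies $\Delta_i\Delta_jf=0$, and Proposition~\ref{prop:ratio} yields
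\begin{align}
\Delta_i\Delta_j(w_iF^i-w_jF^j)&=0&&\text{for } i,j\in B,\label{eq:same}\\
\Delta_i\Delta_jF^i&=0&&\text{for $i\in B$ and $j$ in a later component.}\label{eq:later}
\end{align}
For a nonempty set $C\subset B$ define
\[
P_C=\prod_{j\in C}\Delta_j\prod_{j\in B\setminus C}E_j\ (w_iF^i),\qquad i\in C.
\]
By \eqref{eq:same} this does not depend on the choice of $i\in C$. By \eqref{eq:later} it does not depend on the positions of the players in later components. Let $P=\sum_CP_C$. For $i\in B$, since $\Delta_iE_i=0$ and $\Delta_j+E_j={\rm Id}$, we get
\[
\Delta_iP=\sum_{C\ni i}P_C=\Delta_i(w_iF^i).
\]
So $w_iF^i-P$ does not depend on $x_i$, and $P$ is the potential of the group $B$.
\end{proof}

\begin{corollary}\label{cor:sym}
Let $F^i(x)=f\big(x_i,\frac1{N-1}\sum_{j\neq i}\delta_{x_j}\big)$ have the regularity required in Theorem~\ref{thm:main}. Then Nash equilibria exist for all Tonelli Lagrangians $L^1,\dots,L^N$ if and only if $F$ has an exact potential. When $f(x,m)=\int K(x,y)\,m(dy)$, this means that $K(x,y)-K(y,x)=g(x)-g(y)$ for some function $g$.
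\end{corollary}

\begin{proof}
An exact potential is triangular. Conversely, under {\bf (E)} the symmetry of $F$ gives $a_{ij}=a_{ji}$, so $\Delta_i\Delta_j(F^i-F^j)=0$ for all $i,j$. These identities are necessary for an exact potential. They are also sufficient, by the construction of $P$ above with $B=\{1,\dots,N\}$ and $w_i=1$. For a kernel $K$ they say that the antisymmetric function $K(x,y)-K(y,x)$ is the sum of a function of $x$ and a function of $y$.
\end{proof}

\begin{remark}
It is not enough that the MFG be monotone and potential. The coupling $f(x,m)=\phi(x)\exp(\int\phi\,dm)$, with $\phi$ smooth and nonconstant, is the derivative of a convex function of $m$. However, $F^1-F^2$ is not the sum of a function independent of $x_1$ and a function independent of $x_2$. So for every $N$ there are Lagrangians $L^1,\dots,L^N$ for which this game has no Nash equilibrium.
\end{remark}

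\section{Limit of many identical players}
\label{sec:MF}

We now consider the symmetric game
\begin{equation}\label{eq:MFgame}
L^i(x,v)=\frac12|v|^2,\qquad F^i(x)=\frac1{N-1}\sum_{j\neq i}W(x_i-x_j),
\end{equation}
where $W:\T^d\to\R$ is continuous. We write $\widehat\mu(k)=\int e^{-2\pi\ii k\cdot x}\mu(dx)$ and assume that
\begin{itemize}
\item[{\bf (M)}] $\re\widehat W(k)>0$ for every $k\in\Z^d\setminus\{0\}$ such that $\widehat W(k)\neq0$.
\end{itemize}
This is strict monotonicity in the following sense: $\int W*(m-m')\,d(m-m')\geq0$ for all probability measures $m,m'$, with equality only if $W*m=W*m'$.

The convolution of $W$ with the Lebesgue measure is constant. Hence $dx\otimes\delta_0$ is a symmetric mixed equilibrium in the sense of \cite{Me} for every $N$, and $dx$, together with a constant value function, solves the ergodic MFG system. In pure strategies the picture depends on a feature of $W$ which these two facts do not detect.

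\begin{theorem}\label{thm:MF}
Consider the game \eqref{eq:MFgame} under assumption {\bf (M)}.
\begin{itemize}
\item[($i$)] If $W(0)<\max W$, there are $c,C>0$ such that for all large $N$ the Nash gap is at least $c/N$. Whatever the initial state, there is then no $\varepsilon$-equilibrium with $\varepsilon<c/N$, and no Nash equilibrium with horizon $T\geq CN$.
\item[($ii$)] If $W\in C^\infty(\T^d)$, then from every initial state there is an $\varepsilon_N$-equilibrium, where
\[
\varepsilon_N=\frac{\max W-W(0)}{N-1}+O(N^{-p})\quad\text{for every }p>0.
\]
\end{itemize}
\end{theorem}

For smooth $W$, part ($i$) applies as soon as $DW(0)\neq0$. Among the smooth kernels satisfying {\bf (M)} this condition is open. It is also dense, as one sees by adding a small positive multiple of $\cos2\pi x^1+\sin2\pi x^1$, where $x^1$ is the first coordinate. The simplest example is the Sakaguchi--Kuramoto kernel \cite{SK}, namely $W(x)=\cos(2\pi x+\alpha)$ with $d=1$ and $0<|\alpha|<\pi/2$.

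\begin{proof}
We may assume $\int W=0$. For real measures put $\BB(\mu,\mu')=\int W*\mu'\,d\mu$. By {\bf (M)},
\begin{equation}\label{eq:mono}
\BB(\mu,\mu)\geq\re\widehat W(k)\,|\widehat\mu(k)|^2\geq0\qquad\text{for all }k\in\Z^d.
\end{equation}

($i$) We prove that, for some $c>0$, every profile satisfies
\begin{equation}\label{eq:claim}
\max_iR^i_T(\gamma)\geq cT/N\qquad\text{whenever }N\geq1/c\text{ and }T\geq N/c.
\end{equation}
The statement then follows from Proposition~\ref{prop:gap}, since the bound $R^i_T\leq C_1$ for equilibria with finite horizon is here uniform in $N$.

If \eqref{eq:claim} fails for every $c$, there is a sequence of profiles with $N\to\infty$, $T/N\to\infty$ and $\max_iR^i_T\leq\varepsilon T$, where $\varepsilon=o(1/N)$. Closing each curve in one additional unit of time increases the regrets by a bounded amount. So we may assume that $\gamma$ is $T$-periodic. Let $m_t=\frac1N\sum_i\delta_{\gamma_i(t)}$. After multiplying all costs by $\kappa=(N-1)/N$, which does not increase the regrets, the running cost of player $i$ along a curve $\xi$ is
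\begin{equation}\label{eq:cost}
\frac\kappa2|\dot\xi|^2+W*m_t(\xi)-\frac1NW(\xi-\gamma_i(t)).
\end{equation}
Fix $k$ with $\widehat W(k)\neq0$ and put $z(t)=\widehat m_t(k)$. In the first three steps we show that
\begin{equation}\label{eq:hyper}
\av{|z|^2}=o(1/N).
\end{equation}
In other words, the players are spread more evenly than independent samples would be. Constants may depend on $W$, $d$ and $k$, and we set $S=N^{1/3}$.

{\it Step 1: the players move slowly.} A player who rests at a uniformly distributed point has zero expected cost. Averaging over the players, we get
\[
\frac\kappa{2N}\sum_i\av{|\dot\gamma_i|^2}+\av{\BB(m_t,m_t)}-\frac{W(0)}N\leq\varepsilon.
\]
By \eqref{eq:mono}, it follows that $\frac1N\sum_i\av{|\dot\gamma_i|^2}\leq C/N$.

{\it Step 2: shifts in time.} The curves $\gamma_i(\cdot\pm\tau)$ have the same kinetic action as $\gamma_i$. We add the two corresponding inequalities and average over $i$. By periodicity we obtain
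\[
\av{\BB(m_{t+\tau}-m_t,m_{t+\tau}-m_t)}\leq2\varepsilon+\frac1{N^2}\sum_{i,\pm}\av{W(0)-W(\gamma_i(t\pm\tau)-\gamma_i(t))}.
\]
For $|\tau|\leq2S$, Step 1 bounds the mean square of the displacements, over $i$ and $t$, by $CS^2/N\to0$. Since $W$ is continuous, the right-hand side is $o(1/N)$. By \eqref{eq:mono} and {\bf (M)},
\begin{equation}\label{eq:slow}
\sup_{|\tau|\leq2S}\av{|z(t+\tau)-z(t)|^2}=o(1/N).
\end{equation}

{\it Step 3: a slow fluctuation can be exploited.} For $S\leq\tau\leq2S$ let $\chi(\tau)=\frac12\sin(\pi(\tau-S)/S)$. Its integral is $S/\pi$, and we consider the weighted average
\[
\bar z(t)=\frac\pi S\int_S^{2S}\chi(\tau)z(t+\tau)\,d\tau.
\]
We claim that, for every $t$,
\begin{equation}\label{eq:window}
\frac S\pi|\widehat W(k)|\,|\bar z(t)|\leq\frac1N\sum_ir^i_{[t,t+3S]}(\gamma)+\frac CS+\frac{CS}N.
\end{equation}
It is enough to treat $t=0$. Choose $\vartheta$ with $e^{-\ii\vartheta}\widehat W(k)\bar z(0)=|\widehat W(k)\bar z(0)|$, and let $\Phi_\tau$ be the inverse of the diffeomorphism
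\[
x\mapsto x-\chi(\tau)\,\frac{k}{2\pi|k|^2}\,\sin(2\pi k\cdot x+\vartheta)
\]
of $\T^d$. Then $\Phi_S=\Phi_{2S}={\rm id}$, and $\Phi_\tau$ sends the Lebesgue measure to the density $1-\chi(\tau)\cos(2\pi k\cdot x+\vartheta)$. Let $Y$ be uniformly distributed in $[-\frac12,\frac12]^d$. Let $\eta_i:[S,2S]\to\T^d$ be a shortest segment from $\gamma_i(S)$ to $\gamma_i(2S)$, run at constant speed. The random curve
\[
\xi_i(\tau)=\begin{cases}
\gamma_i(\tau)+(\tau/S)\,Y,&0\leq\tau\leq S,\\
\Phi_\tau(\eta_i(\tau)+Y),&S\leq\tau\leq2S,\\
\gamma_i(\tau)+(3-\tau/S)\,Y,&2S\leq\tau\leq3S,
\end{cases}
\]
has the same endpoints as $\gamma_i$. We compare its expected cost with the cost of $\gamma_i$, on average over $i$. The last term of \eqref{eq:cost} contributes at most $CS/N$ to the difference.

On the two outer intervals, the expected kinetic action increases by at most $C/S$, because $Y$ is centered. The second term of \eqref{eq:cost} does not increase. Indeed, $Y$ is symmetric, and the translates $m^{\pm y}$ of a measure $m$ satisfy
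\[
\BB(m^y,m)+\BB(m^{-y},m)=2\BB(m,m)-\BB(m^y-m,m^y-m)\leq2\BB(m,m).
\]
On the middle interval, the first two terms of \eqref{eq:cost} along $\gamma_i$ have nonnegative average over $i$, by \eqref{eq:mono}. Along $\xi_i$ the speed is at most $C/S$, so the kinetic action is at most $C/S$. The expected integral of the second term is
\[
-\int_S^{2S}\chi(\tau)\re\big(e^{-\ii\vartheta}\widehat W(k)z(\tau)\big)\,d\tau=-\frac S\pi|\widehat W(k)\bar z(0)|.
\]
This proves \eqref{eq:window}.

Put $e(t)=\frac1{NS}\sum_ir^i_{[t,t+3S]}(\gamma)$. The endpoints in $R^i_T$ are free, so \eqref{eq:superadd} also holds for arcs of the circle $\R/T\Z$. We apply it to $\lfloor T/3S\rfloor$ consecutive arcs of length $3S$ and average over the starting point. This gives $\av e\leq6\varepsilon$. By \eqref{eq:window} we have $|\bar z|\leq C(e+S^{-2}+N^{-1})$. Since also $|\bar z|\leq1$, it follows that $|\bar z|^2\leq C(e+S^{-4}+N^{-2})$. Hence
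\[
\av{|\bar z|^2}\leq C(\varepsilon+N^{-4/3})=o(1/N).
\]
By \eqref{eq:slow} and Jensen's inequality, $\av{|z-\bar z|^2}=o(1/N)$. This proves \eqref{eq:hyper}.

{\it Step 4: shifts in space.} For $y\in\T^d$ let
\[
\Psi(y)=\av{\iint W(x-x'+y)\,m_t(dx)\,m_t(dx')},
\]
so that $\widehat\Psi(k)=\widehat W(k)\av{|\widehat m_t(k)|^2}$. The deviations $\gamma_i+y$, averaged over $i$, give $\Psi(0)-W(0)/N\leq\Psi(y)-W(y)/N+\varepsilon$. As $\Psi(0)\geq0$,
\[
W(y)-W(0)\leq N\Psi(y)+N\varepsilon\qquad\text{for all }y\in\T^d.
\]
By \eqref{eq:hyper}, each Fourier coefficient of $N\Psi$ tends to $0$. We convolve the inequality with a Fej\'er kernel $K_n$, which is a nonnegative trigonometric polynomial of integral $1$, and we let $N\to\infty$. This gives $K_n*W\leq W(0)$. Letting $n\to\infty$ we find $W\leq W(0)$, contrary to the assumption.

($ii$) We use a Korobov lattice \cite{SJ}. Let $q=\lfloor N^{1/d}\rfloor$ and $x_j=\frac jN(1,q,\dots,q^{d-1})$ for $j=1,\dots,N$, and let $m$ be the empirical measure of these points. Then $\widehat m(k)=0$ unless $N$ divides $\sum_lk_lq^{l-1}$. If $0<|k|_\infty<q$, this integer is nonzero and has modulus less than $q^d\leq N$. Therefore
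\[
\|W*m\|_\infty\leq\sum_{|k|_\infty\geq q}|\widehat W(k)|=O(N^{-p})\quad\text{for every }p.
\]
Let each player $j$ go to $x_j$ in unit time and stay there. From then on, player $i$ at a point $y$ faces the coupling
\[
\frac{N\,W*m(y)-W(y-x_i)}{N-1}.
\]
She pays $-W(0)/(N-1)+O(N^{-p})$ per unit time, and any deviation costs at least $-\max W/(N-1)-O(N^{-p})$ per unit time.
\end{proof}

\section{Future directions}
\label{sec:future}

Theorem~\ref{thm:main} lets the Lagrangians depend on the player, and this freedom cannot simply be removed. Suppose that the kernel $K$ of Corollary~\ref{cor:sym} is nonnegative and vanishes on the diagonal. Then players with a common Lagrangian are in equilibrium when they all follow the same minimizing curve, whether or not $K$ is symmetric. It would be interesting to characterize the couplings which guarantee equilibria for identical players.

Two further questions remain open. We do not know whether the $C^4$ assumption is needed in Theorem~\ref{thm:main} when $d=1$. And when $W$ is smooth, is not even, and has its maximum at the origin, Theorem~\ref{thm:MF} shows that the Nash gap is smaller than any power of $1/N$, but does not decide whether it vanishes.

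\appendix
\section{Construction of the loops}

\begin{proof}[Proof of Lemma~\ref{lem:loops}]
Take $\rho$ so small that $m^\rho_j(t)\geq\zeta_j/2$ for all $j$ and $t$. In view of \eqref{eq:CRT}, we have to make $\mu_j(t)$ close to $m^\rho_j(t)$.

{\it The case $d\geq2$.} Here the error can be made arbitrarily small. The map $F^i[\,\cdot\,]$ is bounded and uniformly continuous on $N$-tuples of probability measures, for the Wasserstein distance $d_1$. So, given $\eta>0$, it is enough to achieve $d_1(\mu_j(t),m^\rho_j(t))\leq3\eta$ for all $t\in\Ph$ outside a set of measure $\eta$.

Divide $[0,2\pi]$ into $n$ equal intervals, with midpoints $t_1,\dots,t_n$, on each of which every $m^\rho_j$ varies by at most $\eta$. Let $M_1,\dots,M_N$ be large distinct primes. For each $j$ we can choose $nM_j$ distinct points $x_{a,l}\in\T^d$ such that
\[
d_1\Big(\frac1{M_j}\sum_{l=1}^{M_j}\delta_{x_{a,l}},\,m^\rho_j(t_a)\Big)\leq\eta,\qquad a=1,\dots,n.
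\]
On a connected manifold of dimension at least two, the diffeomorphisms act transitively on ordered tuples of distinct points. So there is a diffeomorphism which sends $((t_a+2\pi l)/2\pi M_j,0)$ to $x_{a,l}$ for all $a$ and $l$. The numbers $(t_a+2\pi l)/2\pi M_j$ are the midpoints of $nM_j$ equal arcs of $\T$. We precompose with a diffeomorphism of the factor $\T$ which maps each of these arcs onto itself, and sends all but a small proportion of the arc into a small neighborhood of its midpoint. The resulting map $h_j$ has the required property.

{\it The case $d=1$.} Let $\Theta_j(t,\cdot):\R\to\R$ be the inverse of $x\mapsto\int_0^xm^\rho_j(t)$. It lifts a diffeomorphism of $\T$ which sends the Lebesgue measure to $m^\rho_j(t)$. The function $\Theta_j(t,u)$ is smooth and $2\pi$-periodic in $t$. Uniformly for small $\rho$, its derivatives in $u$ of orders $1$ to $4$ are bounded, $\partial_u\Theta_j\geq c>0$, and $|\partial_t\Theta_j|\leq C\rho$. Set
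\[
\Gamma_j(t)=\Theta_j\big(t,\,t/2\pi M_j\big).
\]
Then $\Gamma_j(t+2\pi M_j)=\Gamma_j(t)+1$ and $\dot\Gamma_j\geq c/2\pi M_j-C\rho$. We choose $M_j=1+jkN!$ with $k=\lfloor c'/\rho\rfloor$, where $c'>0$ is so small that $\dot\Gamma_j>0$ for all small $\rho$. Thus $h_j(u)=\Gamma_j(2\pi M_ju)$ defines a diffeomorphism of $\T$. The $M_j$ are pairwise coprime. Indeed, a common prime factor of $M_i$ and $M_j$ divides $(j-i)kN!$, hence it divides $kN!$, while $M_j\equiv1$ modulo $kN!$.

The measure $\mu_j(t)$ is the image under $\Theta_j(t,\cdot)$ of the uniform measure on $M_j$ equally spaced points of $\T$. So $F^i[\mu_1(t_1),\dots,\mu_N(t_N)]$ is a Riemann sum for
\[
\int_{\T^N}F^i\big(\Theta_1(t_1,u_1),\dots,\Theta_N(t_N,u_N)\big)\,du=F^i[m^\rho_1(t_1),\dots,m^\rho_N(t_N)].
\]
For $f\in C^4(\T)$, the average over $M$ equally spaced points differs from the integral by at most $\sum_{l\neq0}|\widehat f(lM)|\leq C\|f\|_{C^4}M^{-4}$. Applying this to one variable at a time, we obtain an error $O(\sum_jM_j^{-4})=O(\rho^4)$, uniformly in $t_1,\dots,t_N$.
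\end{proof}

\end{document}
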